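# Sparse Recovery from Few Lines and Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many straight lines, or more generally $p$-dimensional affine slices of the cube $[0,1)^d$, are needed to recover a function that is $S$-sparse in a family of $K$ known features. The features are assumed to be bounded, with a restricted eigenvalue bounded away from zero. They need not be orthogonal or continuous. Up to factors polynomial in $\log(KS)$, we show that $S^\gamma$ independent random slices suffice, where $\gamma=\max\{\frac12,\frac{2(d-p)}{2d-p}\}<1$. From about $S$ points on these slices, $\ell_1$ minimization stably recovers all sparse functions simultaneously. If the function is fixed before the slices are drawn and the noise is independent, then $S^{1-p/d}$ slices suffice, and this exponent is optimal. For $p\ge 2d/3$ the exponent $\gamma=1/2$ is also optimal, when stability is measured in the $L_2$ norm of the slices. In this sense, one function on a three-dimensional cube takes $S^{1/3}$ planes, and all functions take $S^{1/2}$. For $p<2d/3$, which includes lines, the best exponent for simultaneous recovery remains open.

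## 1 Introduction

Let $\mathcal X=[0,1)^d$ with $d\ge2$. Let $\varphi_1,\dots,\varphi_K$ be known real Borel functions on $\mathcal X$ with $|\varphi_k|\le1$, extended by zero to $\mathbb R^d$. The unknown function is
$$f_\alpha=\sum_{k=1}^K\alpha_k\varphi_k,$$
where $\alpha$ has at most $S$ non-zero entries. We observe
$$y_j=f_\alpha(x_j)+\eta_j,\qquad 1\le j\le N. \tag{1}$$
The points $x_j$ must lie on $n$ *slices*, that is, affine subspaces of a given dimension $1\le p\le d-1$. We write $q=d-p$. In a scanning device the costly operation is often the acquisition of a new slice, so we ask how small $n$ can be.

This question comes from the Brownian sensing method of Carpentier, Maillard and Munos [6]. They handle non-orthogonal features by sampling along a curve, and they note that some devices can only follow straight lines. Their curve has to be fitted to the features so that the whole Gram matrix along it is invertible. They also assume that $f_\alpha$ is Hölder continuous, and suggest that random designs might remove this assumption.

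We write $\|\cdot\|$ for the norm of $L_2(\mathcal X)$ and $V$ for the Gram matrix of the features. Non-orthogonality enters only through
$$\nu_S=\min\Big\{\frac{\|f_\beta\|}{\|\beta\|_2}\ :\ 0<\|\beta\|_1\le2\sqrt S\,\|\beta\|_2\Big\}\ \ge\ \lambda_{\min}(V)^{1/2}.$$
The letters $c,C$ denote positive constants that depend only on $d$.

**The proposed method.** We draw the slices independently at random, without looking at the features. We then draw points on them and apply $\ell_1$ minimization. The analysis rests on two ideas:

- The integral of any $L_2$ function over a random slice is close to its weighted average over a thin slab around that slice. The slabs cover the cube, although the slices have volume zero.
- This comparison extends to all the functions $f_\alpha^2$ at once, because it can be tested on a sample of far fewer than $S$ features of $f_\alpha$.

**Contribution:** Omitting logarithmic factors and the dependence on $\nu_S$, we prove the following.

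- All $S$-sparse functions are recovered simultaneously, under arbitrary bounded noise, from $S$ points on $S^\gamma$ slices (Theorem 2 and Corollary 1), where
$$\gamma=\max\Big\{\frac12,\ \frac{2q}{2q+p}\Big\}.$$
- One function, fixed in advance and observed with independent noise, is recovered from $S$ points on $S^{q/d}$ slices (Theorem 3).
- There are features for which the second task needs $S^{q/d}$ slices. There are also features for which every choice of slices needs $\sqrt S$ of them to control all sparse functions in $L_2$ norm (Theorem 4).

**Outline:** Section 2 reviews earlier work. Section 3 describes the method and states the recovery results. Section 4 gives the lower bounds and some examples. All proofs are in the supplementary material after the references.

## 2 Relation to existing results

Sampling at unconstrained points is well understood. The following statement is typical.

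**Theorem 1 (Rauhut [21])** *Suppose that the features are orthonormal and bounded by $B$, and draw $N$ independent uniform points. If $N/\log N\ge CB^2S\log^2S\log K$ and $N\ge CB^2S\log(1/\delta)$, then with probability at least $1-\delta$, $\ell_1$ minimization recovers every $S$-sparse $\alpha$ with error at most $C\sigma/\sqrt N$ whenever $\|\eta\|_2\le\sigma$.*

See [22, 12, 4] for related and sharper bounds, and [3] for non-orthogonal bounded systems. Independent points are in general position, so a slice holds at most $p+1$ of them. These results therefore use at least order $S$ slices.

Block sampling theory draws whole groups of measurements [1, 2]. For lines in the Fourier domain and unrestricted supports, its guarantees also ask for at least order $S$ lines. They improve when the support has additional structure. Sparse Fourier algorithms can work with few rows and columns, for instance when the support is random [9], but they rely on the group structure of the characters.

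Continuous trajectories can be obtained by joining random points [7], which gives about one straight piece per point. Mobile sampling [11, 17, 8] determines the necessary length of a curve for a full space of bandlimited functions or polynomials, without sparsity.

We know of no earlier guarantee with $o(S)$ slices for general bounded features, even orthonormal ones.

Several of our tools are classical. We use Maurey's random approximation [20], as in [22], and the Fourier and energy estimates of projection theory [19]. Sampling about $\sqrt S$ elements to detect a property of pairs appears in coding theory [13, 18]. Proposition 2 is a Hoffmann-Jørgensen type inequality for $U$-statistics; see [10] for that theory. Theorem 3 combines randomly rotated or dilated lattices [14, 16], successive correction of residuals [15], and the Dantzig selector [5].

## 3 The random slicing approach

**Random slices.** Let $\Pi$ consist of the first $q$ rows of a uniformly random orthogonal matrix. Let $u$ be independent of $\Pi$ and uniform in the centered ball of radius $\sqrt d+1$ of $\mathbb R^q$, whose volume we denote by $1/c_0$. A *random slice* is $H=\{x:\Pi x=u\}$. We write $P$ for probability and expectation over $H$, and $P_n$ for the average over $n$ independent copies $H_1,\dots,H_n$.

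**Slices and slabs.** Fix a smooth function $\psi$ supported in the unit ball of $\mathbb R^q$, with integral $1$ and vanishing moments of orders $1,\dots,d$. For $0<\rho\le1$ let $\psi_\rho=\rho^{-q}\psi(\cdot/\rho)$, and define
$$RF(H)=\int_HF,\qquad R_\rho F(H)=\int\psi_\rho(\Pi x-u)F(x)\,dx .$$
The operator $R_\rho^+$ is defined like $R_\rho$, with $|\psi_\rho|$ in place of $\psi_\rho$.

### 3.1 Properties of the sampled objects

**A random slice.** The first proposition compares a slice with its slab.

**Proposition 1** *Let $F$ be a bounded Borel function that vanishes outside $\mathcal X$.*

*(a) $P[RF]=P[R_\rho F]=c_0\int F$, and $P[R_\rho^+|F|]\le C\int|F|$.*

*(b) $P[(RF-R_\rho F)^2]\le C\rho^p\|F\|^2$.*

*(c) If $F\ge0$, then*
$$P[(R^+_\rho F)^2]\le C\iint\frac{F(x)F(y)}{\max(|x-y|,\rho)^q}\,dx\,dy,\qquad P[(RF)^2]\le C\iint\frac{F(x)F(y)}{|x-y|^q}\,dx\,dy.$$

**A random sample of features.** We will write $f_\alpha$ as the mean of a random feature. The second proposition shows that a quadratic form which is small on most samples is also small at the mean.

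**Proposition 2** *Let $g$ be a random vector with finitely many values in a real Hilbert space, with $\|g\|\le b$ and mean $\bar g$. Let $Q$ be a symmetric bilinear form with $|Q(x,y)|\le\|x\|\|y\|$. Let $g_1,\dots,g_r,g'_1,\dots,g'_r$ be independent copies of $g$. Suppose that, with probability at least $0.999$,*
$$\Big|\sum_{i,j}Q(g_i,g'_j)\Big|\le r^2\tau\qquad\text{and}\qquad\sum_{i,j}Q(g_i,g'_j)^2\le r^4\tau^2 .$$
*Then*
$$|Q(\bar g,\bar g)|\le C\Big(\tau+\frac{b^2}{r^2}+\frac{b\|\bar g\|}{r}\Big).$$

**Remark 1** *In the simplest case of our application, $b^2$ is about $S$ and $\|\bar g\|$ is about $1$. An empirical mean then needs $r$ of order $S$ to approximate $\bar g$ in norm. Proposition 2 becomes useful when $r$ is of order $\sqrt S$.*

### 3.2 Main result

> **Input:** numbers $n$ and $N$, and a noise bound $\sigma$.
>
> - Draw independent random slices $H_1,\dots,H_n$.
> - Draw $x_1,\dots,x_N$ independently from the normalized surface measure on $\bigcup_iH_i\cap\mathcal X$, and observe (1).
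> - Return a solution $\widehat\alpha$ of
> $$\min_a\Big\{\|a\|_1\ :\ \sum_j\big(f_a(x_j)-y_j\big)^2\le\sigma^2\Big\}.$$

Figure 1: Recovery from independent random slices.

**Theorem 2 (Main result)** *There is a constant $C_0$, depending only on $d$, with the following property. Let $\varphi_1,\dots,\varphi_K$ be any Borel functions on $\mathcal X$ bounded by $1$. For a real number $S\ge1$ and $\delta\in(0,1/2]$, set*
$$\ell=C_0\log(2KS/\delta),\qquad n=\lceil\ell^{19}S^\gamma\rceil,\qquad N=\lceil\ell^{14}S\rceil .$$
*With probability at least $1-\delta$, the design of Figure 1 satisfies, for all $\alpha\in\mathbb R^K$,*
$$\|f_\alpha\|^2\le\frac{\ell^{9}}n\sum_{i=1}^n\int_{H_i}f_\alpha^2+\frac{\|\alpha\|_1^2}S, \tag{2}$$
$$\|f_\alpha\|^2\le\frac{\ell^{11}}N\sum_{j=1}^Nf_\alpha(x_j)^2+\frac{\|\alpha\|_1^2}S. \tag{3}$$

The theorem makes no assumption on $V$. We have not optimized the powers of $\ell$.

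**Corollary 1** *Let $0<\nu\le\nu_S$, and choose $\ell,n,N$ as in Theorem 2 with $8S/\nu^2$ in place of $S$. With probability at least $1-\delta$, for every $S$-sparse $\alpha$ and every noise with $\|\eta\|_2\le\sigma$,*
$$\nu^2\|\widehat\alpha-\alpha\|_2^2\le\|f_{\widehat\alpha}-f_\alpha\|^2\le\frac{8\,\ell^{11}\sigma^2}{N}.$$

### 3.3 One function at a time

Fewer slices suffice when $\alpha$ does not depend on the design. The points are then taken from a few random grids.

**Theorem 3** *Fix an $S$-sparse $\alpha$. Suppose that the noise variables are centered, have variance at most $\sigma^2$, and are independent of each other and of the design. Suppose that $V$, $S$, $\sigma$, a number $\nu\in(0,\nu_S]$ and a bound $a_0\ge\|f_\alpha\|$ are known. Let $\varepsilon,\delta\in(0,1/2]$ and let $J\ge1$ be an integer. There is a random design with at most*
$$CJ\log\frac{KJ}{\delta}\cdot\frac{S}{\nu^2\varepsilon^2}\ \text{ points, lying on at most }\ CJ\log\frac{KJ}{\delta}\cdot\Big(\frac S{\nu^2\varepsilon^2}\Big)^{q/d}\text{ slices,}$$
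*and an estimate computed by $J$ linear programs, such that with probability at least $1-\delta$,*
$$\nu\|\widehat\alpha-\alpha\|_2\le\|f_{\widehat\alpha}-f_\alpha\|\le\varepsilon^Ja_0+2\varepsilon\sigma .$$

## 4 Discussion

### 4.1 Comparison with known results

**The order of the bound.** Up to logarithms, Corollary 1 has the same number of points and the same error $\sigma/\sqrt N$ as Theorem 1. Its points lie on polynomially fewer slices.

**The choice of the sampling set.** For $p=1$, the sum in (2) is the quadratic form of the Gram matrix $V_{\mathcal C}$ of [6], with $\mathcal C$ a union of random lines. Inequality (2) bounds this form from below on nearly sparse vectors, and that is enough for recovery. Invertibility of $V_{\mathcal C}$ can require $cK^{1-1/d}$ lines, as the example of Theorem 4(a) shows with $S=K$.

**No regularity.** Proposition 1(b) involves only the $L_2$ norm of $F$. Averaging over the orientation of the slice replaces the Hölder assumption.

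### 4.2 The number of slices that is necessary

**Theorem 4** *Let $S\ge C$ be an integer.*

*(a) There are orthonormal features with values $\pm1$ for which the following holds. Any randomized, adaptive method that observes $f$ exactly on $n\le cS^{q/d}$ entire slices has $L_2$ error at least $1$ with probability at least $2/5$, for some $S$-sparse $f$ of norm $1$.*

*(b) There are features bounded by $1$, with $\log K\le C\log^3S$ and $\nu_S\ge1/4$, for which the following holds. For any $n\le\sqrt S$ slices, some $S$-sparse $f$ satisfies*
$$\|f\|\ge\frac14\qquad\text{and}\qquad\max_{i\le n}\int_{H_i}f^2\le\frac{Cn^2}S .$$

For the features in (b), suppose that $\|f\|^2\le\Lambda\max_i\int_{H_i}f^2$ for all $S$-sparse $f$, with $\Lambda\ge1$. Then $n\ge c\sqrt{S/\Lambda}$, even if the slices were chosen with knowledge of the features. Hence no exponent below $1/2$ is possible in (2).

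This lower bound concerns surface measure on the slices. It does not cover designs that concentrate their points on small subsets, such as intersections of slices.

### 4.3 Examples

The table gives the exponent of $S$ in the number of slices. The last column refers to inequality (2).

| Slices | One function | All functions |
|---|---|---|
| Lines in the square | $1/2$ | between $1/2$ and $2/3$ |
| Lines in the cube | $2/3$ | between $2/3$ and $4/5$ |
| Planes in the cube | $1/3$ | $1/2$ |
| Hyperplanes, $d\ge3$ | $1/d$ | $1/2$ |

With unconstrained points, the two kinds of guarantee differ at most by logarithmic factors. With slices of dimension $p>d/2$, they differ by a power of $S$.

## Conclusion

For bounded features with a restricted eigenvalue bounded below, the number of lines or planes needed for sparse recovery is sublinear in the sparsity, up to logarithmic factors. We found the exact exponent for a fixed function in every dimension. For simultaneous $L_2$ control of all sparse functions, we found it when $p\ge2d/3$. When $p<2d/3$ we only know that it lies between $\max\{1/2,q/d\}$ and $2q/(2q+p)$. Lines in the square are the first open case.

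# Supplementary material

## A Proof of Proposition 1

(a) Fix $\Pi$ and integrate in $u$. All three functions of $u$ are supported in the ball of radius $\sqrt d+1$, so the claims follow from Fubini's theorem.

(b) The Fourier transform of $u\mapsto RF$ is $\zeta\mapsto\widehat F(\Pi^\top\zeta)$. The moment conditions give
$$|1-\widehat\psi(\zeta)|\le C\min(1,|\zeta|^d)\le C|\zeta|^{p/2}.$$
By Plancherel's theorem,
$$P[(RF-R_\rho F)^2]\le C\rho^p\,\mathbb E_\Pi\int_{\mathbb R^q}|\widehat F(\Pi^\top\zeta)|^2|\zeta|^p\,d\zeta .$$
The vector $\Pi^\top\zeta$ is uniform on the sphere of radius $|\zeta|$ in $\mathbb R^d$. Since $p+q-1=d-1$, polar coordinates show that the expectation is a constant times $\|F\|^2$.

(c) The first $q$ coordinates of a uniform unit vector have a bounded density near the origin. Therefore
$$P\big(|\Pi x-u|\le\rho,\ |\Pi y-u|\le\rho\big)\le C\rho^qP\big(|\Pi(x-y)|\le2\rho\big)\le\frac{C\rho^{2q}}{\max(|x-y|,\rho)^q}.$$
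Expanding the square gives the first bound. The second follows as $\rho\to0$, by (b) and $|R_\rho F|\le R_\rho^+F$. ∎

## B Proof of Proposition 2

By scaling, assume $b=1$. Put $\epsilon=10^{-3}$ and $t=\max(1,r^4\tau^2)$.

**Step 1: removing rare values.** Call a value $x$ of $g$ *heavy* if $r\,\mathbb EQ(x,g)^2>10t$. For heavy $x$, the sum $\sum_jQ(x,g'_j)^2$ has mean above $10t\ge10$ and variance at most its mean. By Chebyshev's inequality it exceeds $t$ with probability at least $1/2$.

The hypothesis then implies that some $g_i$ is heavy with probability at most $2\epsilon$. In particular $\mathbb P(g\text{ is heavy})\le1/r$.

Let $h$ equal $0$ if $g$ is heavy and $g$ otherwise, and define $h_i,h'_j$ in the same way. The mean $\bar h$ satisfies $\|\bar h-\bar g\|\le1/r$.

**Step 2: the second moment.** Let $W=\sum_{i,j}Q(h_i,h'_j)^2$. Two terms of this sum are independent unless they share an index. Since $|Q(h,h')|\le1$,
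$$\operatorname{Var}W\le r^2\,\mathbb EQ(h,h')^4+2r^3\,\mathbb E\Big[\big(\mathbb E[Q(h,h')^2\mid h]\big)^2\Big]\le21\,t\,\mathbb EW .$$
Also $W\le t$ with probability at least $1-\epsilon$. If $\mathbb EW>2t$, Chebyshev's inequality gives $1-\epsilon\le84t/\mathbb EW$. Hence $\mathbb EW\le85t$ in every case.

**Step 3: the mean.** Let $m=Q(\bar h,\bar h)$ and $\beta=\|\bar h\|$. We have
$$\sum_{i,j}Q(h_i,h'_j)=r^2m+rY+Z,$$
where
$$Y=\sum_iQ(h_i-\bar h,\bar h)+\sum_jQ(\bar h,h'_j-\bar h),\qquad Z=\sum_{i,j}Q(h_i-\bar h,h'_j-\bar h).$$
The terms of $Z$ are orthogonal, and centering does not increase their second moments. Thus $\mathbb EZ^2\le\mathbb EW\le85t$.

Discard the events where the hypothesis fails, where some sampled value is heavy, and where $Z^2>85t/\epsilon$. With probability at least $1-6\epsilon$ we obtain
$$|rm+Y|\le a,\qquad\text{where } a=C\sqrt t/r. \tag{4}$$

The variable $Y$ is a sum of independent centered terms bounded by $2\beta$. With $v=\mathbb EY^2$, this gives $\mathbb EY^4\le3v^2+4\beta^2v$. Suppose that $v\ge4\beta^2$. For an independent copy $Y'$ we then have $\mathbb E(Y-Y')^4\le64v^2$. By (4) and the Cauchy–Schwarz inequality,
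$$2v=\mathbb E(Y-Y')^2\le4a^2+8v\sqrt{12\epsilon}\le4a^2+v .$$
So $\sqrt v\le2\max(a,\beta)$ in every case.

The event $|Y|\le2\sqrt v$ has probability at least $3/4$, so it meets the event (4). It follows that $r|m|\le5a+4\beta$, that is,
$$|m|\le C(\tau+r^{-2}+\beta/r).$$
Finally, $\beta\le\|\bar g\|+1/r$ and $|Q(\bar g,\bar g)-m|\le(2\|\bar g\|+1/r)/r$. ∎

## C Proofs of Theorem 2 and Corollary 1

The constants $c,C$ do not depend on $C_0$. We choose $C_0$ last, so that $\ell$ is large compared with all of them.

Let $n_0=S^\gamma$, and let $\rho$ be the power of $1/2$ with $n_0\le\rho^{-q}<2^qn_0$. The definition of $\gamma$ gives
$$S^{q/d}\le n_0\le S,\qquad S\le n_0^2,\qquad S^2\rho^p\le n_0^2. \tag{5}$$

Let
$$\mathcal F=\{f_\alpha:\ \|f_\alpha\|=1,\ \|\alpha\|_1\le\sqrt S\}.$$
Inequalities (2) and (3) are trivial when $\|f_\alpha\|^2\le\|\alpha\|_1^2/S$. By homogeneity, it is enough to prove that every $f\in\mathcal F$ satisfies
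$$P_n[Rf^2]\ge\ell^{-9}\qquad\text{and}\qquad\frac1N\sum_jf(x_j)^2\ge\ell^{-11}. \tag{6}$$

For $f=f_\alpha\in\mathcal F$, define a random feature $g$. It equals $\sqrt S\operatorname{sign}(\alpha_k)\varphi_k$ with probability $|\alpha_k|/\sqrt S$, and $0$ with the remaining probability. Then $\mathbb Eg=f$ and $|g|\le\sqrt S$. The values of $g$ lie in a set of $2K+1$ functions that does not depend on $f$. We write $\tilde f$ for the average of $r$ independent copies of $g$.

### C.1 Two lemmas

Let $\omega_1,\dots,\omega_m$ be independent copies of a random object $\omega$, with expectation $P$ and empirical average $P_m$. A *test* is a measurable function of $\omega$ with values in $[0,1]$.

**Lemma 1** *Let $\mathcal T$ be a fixed finite family of tests, and let $h=\ell+\log|\mathcal T|$. With probability at least $1-2e^{-\ell}$, every $w$ in the convex hull of $\mathcal T$ satisfies*
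$$\tfrac12Pw-h/m\le P_mw\le2Pw+h/m .$$

*Proof.* A test $w$ satisfies $Pe^w\le e^{2Pw}$ and $Pe^{-w}\le e^{-Pw/2}$. Markov's inequality and a union bound prove the claim on $\mathcal T$. Both inequalities pass to convex combinations. ∎

We will use at most $5\ell^2$ families, each fixed before the sample to which it is applied. Only the convex combinations depend on $f$. All the conclusions therefore hold together with probability at least $1-10\ell^2e^{-\ell}\ge1-\delta$, and we work on that event.

**Lemma 2** *Let $\omega$ be a random measure on $\mathcal X$ of mass at most $C$. Fix $0<\lambda\le\sqrt S$ and $z>0$. On the event of Lemma 1 for one suitable family, every $f\in\mathcal F$ satisfies*
$$16\,P_m[\omega(f^2)]\ge\tfrac12P\big[\min\big(z,\lambda^2\omega(|f|>\lambda)\big)\big]-\frac{4\ell^3Sz}{\lambda^2m}-e^{-\ell}.$$

*Proof.* Take $r=\lceil\ell^2S/\lambda^2\rceil$ and the tests
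$$\min\big(1,\ \lambda^2\omega(|\tilde f|>\lambda/2)/z\big),$$
one for each possible $\tilde f$. Then $h\le2r\ell\le4\ell^3S/\lambda^2$. Let $w$ be the expectation of this test over $\tilde f$.

At each point, Hoeffding's inequality gives $|\tilde f-f|\le\lambda/4$ except with probability $2e^{-\ell^2/32}$. Where this bound holds,
$$\mathbf 1_{|f|>\lambda}\le\mathbf 1_{|\tilde f|>\lambda/2}\le16f^2/\lambda^2 .$$
Consequently
$$\min\big(z,\lambda^2\omega(|f|>\lambda)\big)-CSe^{-\ell^2/32}\le zw\le16\,\omega(f^2)+CSe^{-\ell^2/32}.$$
Apply Lemma 1 and use $S\le e^\ell$. ∎

### C.2 Localization

Fix $f\in\mathcal F$ and let $\mu=f^2dx$, which is a probability measure. Write $t_I$ for the side of a dyadic cube $I\subset\mathcal X$, and define
$$M(x)=\max\big\{\mu(I)/t_I^q\ :\ x\in I,\ \rho\le t_I\le1\big\}.$$
Since $\mu(I)\le\min(1,St_I^d)$, we have $1\le M\le S^{q/d}$. So there is a power of two $D\in[1,S^{q/d}]$ such that
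$$E=\{D\le M<2D\}\qquad\text{satisfies}\qquad\mu(E)\ge1/\ell .$$

The set $\{M\ge D\}$ is a disjoint union of cubes with $t_I\ge\rho$ and $\sum t_I^q\le1/D$. This has three consequences.

- Each of these cubes has $t_I\le D^{-1/q}$, so
$$|E|\le\sum t_I^d\le D^{-1-p/q}. \tag{7}$$
- A random slice passes within distance $\rho$ of $I$ with probability at most $Ct_I^q$, so
$$P\big(\operatorname{dist}(H,E)\le\rho\big)\le C/D. \tag{8}$$
- There are at most $\rho^{-q}/D$ cubes, and the same bound holds for $\{M\ge2D\}$. So $E$ belongs to a family $\mathcal E_D$, independent of $f$, with $\log|\mathcal E_D|\le C\ell n_0/D$.

A dyadic cube with $t_I\ge\rho$ that meets $E$ has $\mu(I)<2Dt_I^q$. Summing over dyadic distances from $x$ gives
$$\sup_{x\in\mathcal X}\int_E\frac{d\mu(y)}{\max(|x-y|,\rho)^q}\le CD\ell. \tag{9}$$

Set
$$\lambda_0^2=\frac{DS}{\ell^5n_0},\qquad E'=E\cap\{|f|\le\lambda_0\},\qquad E''=E\setminus E' .$$

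### C.3 First case: $\mu(E'')\ge\ell^{-7}$

There are at most $\ell$ levels $\lambda=2^j\lambda_0\le\sqrt S$ with $j\ge0$. For one of them, the set $E_1=E\cap\{\lambda<|f|\le2\lambda\}$ has $\mu(E_1)\ge\ell^{-8}$.

Let $Z=R(\lambda^2\mathbf 1_{E_1})$. Proposition 1(a) gives $PZ\ge c\ell^{-8}$. Apply Proposition 1(c), using (9) for distances above $\rho$ and direct integration for distances below $\rho$. We get
$$PZ^2\le C(D\ell+\lambda^2\rho^p)\,PZ\le C\ell^6\,\frac{n_0\lambda^2}S\,PZ .$$
The second inequality uses $\lambda\ge\lambda_0$ and $\rho^p\le n_0/S$, which follows from (5).

Take $z=\ell^7n_0\lambda^2/S$. Since $\min(z,Z)\ge Z-Z^2/z$, we have $P[\min(z,Z)]\ge PZ/2$. Apply Lemma 2 with $\omega$ the surface measure on $H\cap\mathcal X$. This gives
$$16\,P_n[Rf^2]\ge c\ell^{-8}-4\ell^{10}n_0/n-e^{-\ell}.$$
As $n\ge\ell^{19}n_0$, the first inequality of (6) follows.

### C.4 Second case: $\mu(E'')<\ell^{-7}$

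Put
$$s=R_\rho(f^2\mathbf 1_E),\qquad s^+=R^+_\rho(f^2\mathbf 1_E),\qquad z=D/\ell^2 .$$
Fix an $n^{-3}$-net $\mathcal N$ of $\mathcal X$ with $|\mathcal N|+1\le e^\ell$.

Apply Lemma 1 to the tests $\mathbf 1_{|\Pi y-u|\le2\rho}$, $y\in\mathcal N$. Each has empirical mean at most $C\rho^q+2\ell/n\le C\rho^q$. Hence $P_n|\psi_\rho(\Pi x-u)|\le C$ for every $x\in\mathcal X$. Together with Proposition 1(a), this gives
$$Ps^+\le C,\qquad P_ns^+\le C. \tag{10}$$

**Step 1: many sampled slabs carry energy.** We have $Ps\ge c_0/\ell$, and $P(s\ne0)\le C/D$ by (8). Thus $P[s\mathbf 1_{s\ge z}]\ge c_0/(2\ell)$. Proposition 1(c) and (9) give $Ps^2\le CD\ell$. By the Cauchy–Schwarz inequality,
$$P(s\ge z)\ge\frac c{D\ell^3}.$$

To transfer this bound to the sampled slices, draw $m=\lceil\ell^8n_0/D\rceil$ independent points $Y_a$ from $\mu$. Let $Y_a^*$ be a nearest point of $\mathcal N$ to $Y_a$, and set
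$$\tilde s(H)=\frac1m\sum_a\mathbf 1_E(Y_a)\,\psi_\rho(\Pi Y_a^*-u).$$
Without the rounding to $\mathcal N$, this has mean $s(H)$ and variance at most $C\rho^{-q}s^+(H)/m$. Rounding changes it by at most $C\rho^{-q-1}n^{-3}\le z/8$. So, for each $H$,
$$\mathbb P\big(|\tilde s-s|>z/4\big)\le\frac{Cs^+}{D\ell^4}.$$

The expectation $w$ of the test $\mathbf 1_{\tilde s\ge z/2}$ therefore satisfies
$$\mathbf 1_{s\ge z}-\frac{Cs^+}{D\ell^4}\le w\le\mathbf 1_{s\ge z/4}+\frac{Cs^+}{D\ell^4}.$$
These tests lie in a fixed family of size at most $(|\mathcal N|+1)^m$, for which $h/n\le4\ell^{-10}/D$. Lemma 1 and (10) yield
$$P_n(s\ge z/4)\ge\frac c{D\ell^3}. \tag{11}$$

**Step 2: few sampled slices differ from their slabs.** Set
$$r=\lceil\ell^7n_0/D\rceil,\qquad\tau=D\ell^{-3},\qquad\kappa=\ell^4D^{-p/q},$$
and define
$$Q_H(v,v')=(R-R_\rho)(vv'\mathbf 1_E)(H).$$
Take independent copies $g_1,\dots,g_r$ and $g'_1,\dots,g'_r$ of $g$, with averages $\tilde f$ and $\tilde f'$. Consider the test that equals $1$ when at least one of the following holds, and $0$ otherwise:

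1. $|Q_H(\tilde f,\tilde f')|>\tau$;
2. $\sum_{i,j}Q_H(g_i,g'_j)^2>r^4\tau^2$;
3. $(R+R_\rho^+)\mathbf 1_E(H)>\kappa$.

We claim that each event has probability at most $C/(D\ell^4)$, jointly over $H$ and the sampled features.

For the first event, note that $\mathbb E\tilde f^2\le f^2+S/r$ pointwise, and that $S/r\le\lambda_0^2$. On $E'$, Proposition 1(b), (5) and (7) give
$$\mathbb EP\Big[\big((R-R_\rho)(\tilde f\tilde f'\mathbf 1_{E'})\big)^2\Big]\le C\rho^p\lambda_0^4|E|\le CD\ell^{-10}.$$
On $E''$ we have $\mathbb E|\tilde f\tilde f'|\le2f^2$, so Proposition 1(a) gives
$$\mathbb EP\big|(R-R_\rho)(\tilde f\tilde f'\mathbf 1_{E''})\big|\le C\mu(E'')\le C\ell^{-7}.$$
Markov's inequality at level $\tau/2$, applied to each part, proves the claim for the first event.

For the second event, Proposition 1(b) gives
$$\mathbb EP\Big[r^{-4}\sum_{i,j}Q_H(g_i,g'_j)^2\Big]\le\frac{C\rho^pS^2|E|}{r^2}\le CD\ell^{-14},$$
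and Markov's inequality applies again. The third event has probability at most $C|E|/\kappa\le C/(D\ell^4)$, by (7).

Let $w(H)$ be the expectation of the test over the sampled features. The tests are indexed by $E\in\mathcal E_D$ and by $2r$ feature values, so $h/n\le C\ell^{-11}/D$. Lemma 1 gives
$$P_nw\le\frac C{D\ell^4}. \tag{12}$$

**Step 3: from slabs to slices.** By (10), (11), (12) and Markov's inequality, a fraction at least $c/(D\ell^3)$ of the sampled slices satisfy
$$s\ge z/4,\qquad s^+\le D\ell^4,\qquad w\le10^{-3}.$$
Fix such a slice $H$. The third event does not depend on the sampled features, so it fails for $H$.

Apply Proposition 2 to $Q_H$, in the Hilbert space with norm
$$\|v\|_H^2=(R+R^+_\rho)(v^2\mathbf 1_E)(H).$$
We may take $b^2=S\kappa$. We also have $SD^{1-p/q}\le n_0^2$. For $p\ge q$ this follows from $S\le n_0^2$, and for $p<q$ it follows from $D\le S^{q/d}\le n_0$. Hence $b^2/r^2\le D\ell^{-10}$.

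Write $e=\int_{H\cap E}f^2$. Then $Q_H(f,f)=e-s$ and $\|f\|_H^2=e+s^+$. Proposition 2 gives
$$s\le e+C\Big(D\ell^{-3}+\sqrt D\,\ell^{-5}\sqrt{e+D\ell^4}\Big)\le2e+CD\ell^{-3}.$$
Since $s\ge D/(4\ell^2)$, we get $e\ge D/(16\ell^2)$. Summing over these slices gives $P_n[Rf^2]\ge c\ell^{-5}$. This proves the first inequality of (6).

### C.5 From slices to points, and recovery

Condition on the slices, and let $\pi$ be the law of $x_j$. Each slice has area at most $C$ inside $\mathcal X$, so $\pi(f^2)\ge c\ell^{-9}$ for all $f\in\mathcal F$.

There are at most $\ell$ levels $\lambda=2^j\ell^{-5}\le\sqrt S$ with $j\ge0$, and
$$\pi(f^2)\le\ell^{-10}+4\sum_\lambda\lambda^2\pi(|f|>\lambda).$$
One of these levels therefore has $\lambda^2\pi(|f|>\lambda)\ge c\ell^{-10}$. Apply Lemma 2 to the point masses at the $x_j$, with $z=\lambda^2$:
$$\frac{16}N\sum_jf(x_j)^2\ge c\ell^{-10}-\frac{4\ell^3S}N-e^{-\ell}.$$
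Since $N\ge\ell^{14}S$, this proves the second inequality of (6), and Theorem 2. ∎

For Corollary 1, let $\Delta=\widehat\alpha-\alpha$. The vector $\alpha$ is feasible, so $\|\widehat\alpha\|_1\le\|\alpha\|_1$ and $\sum_jf_\Delta(x_j)^2\le4\sigma^2$. The first inequality places at least half of the $\ell_1$ norm of $\Delta$ on the support of $\alpha$. Hence
$$\|\Delta\|_1\le2\sqrt S\,\|\Delta\|_2\le2\sqrt S\,\|f_\Delta\|/\nu. \tag{13}$$
Inequality (3), with $8S/\nu^2$ in place of $S$, now gives
$$\|f_\Delta\|^2\le\frac{4\ell^{11}\sigma^2}N+\frac12\|f_\Delta\|^2 .$$
This and (13) prove the corollary. ∎

## D Proof of Theorem 3

**A random grid.** Let $T\ge1$. Choose independently a uniform orthogonal matrix $O$, a uniform $t\in[T,2T]$ and a uniform $v\in[0,1)^d$. Set
$$\Gamma=\{t^{-1}O(m+v):m\in\mathbb Z^d\}.$$
On $\Gamma\cap\mathcal X$, each coordinate of $m$ takes at most $2T\sqrt d+1$ values. So $\Gamma\cap\mathcal X$ has at most $CT^d$ points. Fixing the first $q$ coordinates of $m$ places them on at most $CT^q$ slices.

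Let $F$ be bounded and vanish outside $\mathcal X$. Parseval's identity in $v$ gives
$$\mathbb E\Big(t^{-d}\sum_{x\in\Gamma}F(x)-\int F\Big)^2=\sum_{m\ne0}\mathbb E|\widehat F(tOm)|^2 .$$
The vector $tOm$ has density at most $C|\xi|^{-d}$, supported in $T|m|\le|\xi|\le2T|m|$. A given $\xi$ lies in this shell for at most $(3|\xi|/T)^d$ non-zero vectors $m$. The sum is therefore at most $CT^{-d}\|F\|^2$.

**The estimate.** Start from $\alpha^0=0$, and define $a_{j+1}=\varepsilon(a_j+\sigma)$. Suppose that $\|f_\alpha-f_{\alpha^j}\|\le a_j$. On a new grid, with observations $y(x)$, compute for each $k$
$$t^{-d}\sum_{x\in\Gamma\cap\mathcal X}\big(y(x)-f_{\alpha^j}(x)\big)\varphi_k(x).$$
This estimates $(V(\alpha-\alpha^j))_k$ with mean squared error at most $CT^{-d}(a_j^2+\sigma^2)$. For a suitable $C_1\ge1$, its error is at most
$$\lambda_j=C_1(a_j+\sigma)T^{-d/2}$$
with probability at least $3/4$.

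Let $\widehat c_k$ be the median of these estimates over $\lceil8\log(KJ/\delta)\rceil$ independent grids. By Hoeffding's inequality, all $K$ errors are at most $\lambda_j$, except with probability $\delta/J$. Let $\alpha^{j+1}$ minimize $\|a\|_1$ subject to
$$\|V(a-\alpha^j)-\widehat c\|_\infty\le\lambda_j .$$

The vector $\alpha$ is feasible. So $\Delta=\alpha^{j+1}-\alpha$ satisfies (13) and $\|V\Delta\|_\infty\le2\lambda_j$. Then $\|f_\Delta\|^2\le2\lambda_j\|\Delta\|_1$, which gives $\|f_\Delta\|\le4\lambda_j\sqrt S/\nu$. With $T^d=16C_1^2S/(\nu^2\varepsilon^2)$, this bound equals $a_{j+1}$.

Return $\widehat\alpha=\alpha^J$, and note that $a_J\le\varepsilon^Ja_0+2\varepsilon\sigma$. ∎

## E Proof of Theorem 4

**Part (a).** Let $m$ be the power of two with $m^d\le S<(2m)^d$, and divide $\mathcal X$ into $m^d$ equal cubes. Use the rows of a Walsh–Hadamard matrix as features that are constant on these cubes. Every function in their span is $S$-sparse.

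Let $f=\pm m^{d/2}\mathbf 1_I$, with a uniform cube $I$ and a uniform sign. Fix the randomness of the method and run it on the zero function. A slice meets at most $Cm^p$ cubes. For small $c$, the $n$ slices of this run therefore miss $I$ with probability at least $4/5$.

When they miss $I$, the method gives the same output for both signs. Its error is then at least $1$ for one of the signs. Averaging over $f$ proves (a).

**Part (b): geometry.** We only need to consider slices that meet $\mathcal X$. Let $U_H$ be the orthogonal projector onto the direction of $H$, and let $z_H$ be the point of $H$ nearest to the origin. Define the metric
$$\varrho(H,G)=\|U_H-U_G\|+|z_H-z_G|.$$
For $x=z_H+v\in H$ we have $\operatorname{dist}(x,G)=|a+Lv|$, where
$$a=(I-U_G)z_H-z_G,\qquad L=(I-U_G)U_H .$$
The dimensions are equal, so $\|L\|=\|U_H-U_G\|$. Also $|U_Gz_H|\le\sqrt d\,\|L\|$. Thus $|a|+\|L\|$ is comparable to $\varrho(H,G)$. It follows that
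$$\sup_{x\in H\cap\mathcal X}\operatorname{dist}(x,G)\le C\varrho(H,G),\qquad\int_{H\cap\mathcal X}\mathbf 1_{\operatorname{dist}(\cdot,G)\le t}\le\frac{Ct}{\varrho(H,G)}. \tag{14}$$
For the second bound, suppose first that $\|L\|\ge|a|/(2\sqrt d)$. The set then lies in a strip of $H$ of width $2t/\|L\|$. Otherwise the distance is at least $|a|/2$ throughout $H\cap\mathcal X$, and the set is empty unless $t\ge c\varrho(H,G)$.

**The features.** Put $\theta=S^{-10}$ and $J=\lfloor\log_2S\rfloor+2$. Let $\mathcal G$ be a $\theta^J$-net of the slices that meet $\mathcal X$, with $\log|\mathcal G|\le C\log^2S$. For a large constant $C_2$, define
$$T_j(G)=\{x\in\mathcal X:\operatorname{dist}(x,G)\le C_2S\theta^{j+1}\},\qquad T_j(\emptyset)=\emptyset .$$

A *label* is a sequence $B=(G_1,\dots,G_j)$ in $\mathcal G\cup\{\emptyset\}$, with $1\le j<J$ and $G_j\ne\emptyset$. Let $\chi_B$ be the indicator of
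$$T_j(G_j)\setminus\bigcup_{i<j}T_i(G_i).$$
The features are the constant $1$ and the functions
$$\varphi_{B,a}=\tfrac12(\chi_B+\xi_{B,a}),\qquad\xi_{B,a}(x)=\cos(\omega_{B,a}|x|^2),\qquad1\le a\le S,$$
where the $\omega_{B,a}$ are distinct positive multiples of $S^{10}$. Then $\log K\le C\log^3S$.

Van der Corput's lemma bounds the integral of $e^{i\omega|x|^2}$ over any segment by $C|\omega|^{-1/2}$. So distinct functions among $1$ and the $\xi_{B,a}$ have inner product $O(S^{-5})$, both on $\mathcal X$ and on every $H\cap\mathcal X$. Moreover $\|\xi_{B,a}\|^2=\frac12+O(S^{-5})$ and $\|\chi_B\|^2\le CS\theta^2$. For $\|\beta\|_1\le2\sqrt S\|\beta\|_2$, these estimates give
$$\|f_\beta\|\ge\big(8^{-1/2}-O(1/S)\big)\|\beta\|_2 .$$
Hence $\nu_S\ge1/4$.

**Covering the slices.** Let $H_1,\dots,H_n$ be given. A *cluster of level $j$* is a connected component of the graph that joins slices at distance at most $\theta^j$. Clusters are nested, and those of level $j$ have diameter at most $n\theta^j$.

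Declare all clusters of level $1$ active. Process each active cluster $A$ of level $j$ as follows.

- If a subcluster of level $j+1$ contains more than half of $A$, say that its slices are *served by* $A$. Choose $G_A\in\mathcal G$ within distance $\theta^J$ of one of them. If there is no such subcluster, put $G_A=\emptyset$.
- Declare all the other subclusters of level $j+1$ active.

An active cluster of level $j$ has at most $n2^{1-j}$ members. So the process stops before level $J$, and every slice is served exactly once.

For each $A$ with $G_A\ne\emptyset$, let $B_A=(G_{A_1},\dots,G_{A_j})$, where $A_1\supset\dots\supset A_j=A$ is its chain of active clusters. These labels are distinct, and there are at most $n$ of them. Define
$$F=1-\sum_A\chi_{B_A}.$$

Let $H$ be a slice served by a cluster $A$ of level $j$. By (14), $H\cap\mathcal X\subset T_j(G_A)$. The indicators belonging to the chain of $A$ therefore sum to $1$ on $H\cap\mathcal X$.

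Any other active cluster $A'$, say of level $i$, does not contain $H$. If $G_{A'}\neq\emptyset$, then $\varrho(H,G_{A'})\ge\theta^i/2$, and (14) gives $\int_H\chi_{B_{A'}}\le CS\theta$. Thus $F$ vanishes on $H\cap\mathcal X$ outside a set of area $CnS\theta$. Since $|F|\le n$,
$$\int_{H\cap\mathcal X}F^2\le Cn^3S\theta\le1/S .$$

**The sparse function.** Let $m=\lfloor(S-1)/n\rfloor$, and set on $\mathcal X$
$$f=1-\frac2m\sum_A\sum_{a\le m}\varphi_{B_A,a}=F-\frac1m\sum_A\sum_{a\le m}\xi_{B_A,a}.$$
This function is $S$-sparse. One of its coefficients equals $1$, so $\|f\|\ge\nu_S\ge1/4$. On each of the given slices, the near orthogonality of the $\xi_{B,a}$ yields
$$\int_{H_i}f^2\le\frac2S+\frac{Cn}m+Cn^2S^{-5}\le\frac{Cn^2}S .\qquad∎$$
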